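# The copy complexity of the quantum low-rank approximation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum low-rank approximation problem asks for the normalized state of rank at most $R$ that is closest to a $d$-dimensional state $\rho$. We determine how many copies of an unknown $\rho$ are needed to find a classical description of a solution that is within a factor $1+\epsilon$ of optimal. Suppose that $\rho$ has weight at least $t$ outside its $R$ principal components, with $3\le R\le d/2$ and with $\epsilon$ and $t$ below fixed constants. For both the trace distance and the Hilbert-Schmidt distance, the answer is $\Theta\big(\frac{Rd}{\epsilon t^2}+\frac{R^2}{\epsilon^2t}\big)$ with joint measurements, $\Theta\big(\frac{R^2d}{\epsilon t^2}+\frac{R^2d}{\epsilon^2t}\big)$ with adaptive single-copy measurements, and $\Theta\big(\frac{R^2d}{\epsilon^2t^2}\big)$ with nonadaptive ones. The first rate improves on the bound $O(Rd/\epsilon^2t^2)$ given by trace-distance principal component analysis (PCA). The improvement is due to normalization: for $R\le d/3$, we show that the unnormalized trace-norm problem does require $\Omega(Rd/\epsilon^2t^2)$ copies, and that adaptivity does not help there.

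## I. Introduction

Low-rank approximation is a basic way to compress a matrix. Ezzell, Holmes and Coles [1] posed the version in which both matrices are quantum states, and called it the quantum low-rank approximation problem (QLRAP). They showed that, for the trace distance and the Hilbert-Schmidt distance, an optimal state is obtained by keeping the $R$ principal components and spreading the discarded weight evenly over them. Johnston and Li [2] extended this to every unitary similarity invariant norm. Thus, when $\rho$ is known, the problem is solved for all of these norms.

In the applications proposed in Ref. [1], however, $\rho$ is available only through copies. In this work, we ask how close to the optimum one can get with a given number of copies. Write $t$ for the discarded weight, and suppose that we want an error at most $1+\epsilon$ times the optimal one. The best bounds that we know of come from trace-distance PCA. They are $O(Rd/\epsilon^2t^2)$ copies with joint measurements [3, 4] and $O(R^2d/\epsilon^2t^2)$ with single-copy measurements [5]. These are the optimal rates for learning a rank-$R$ state to error $\epsilon t$, so one might expect them to be optimal here too.

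We show that they are not, and we find the correct rates.

| Measurements | QLRAP, either distance | Unnormalized problem, trace norm |
|---|---|---|
| Joint | $\dfrac{Rd}{\epsilon t^2}+\dfrac{R^2}{\epsilon^2t}$ | $\dfrac{Rd}{\epsilon^2t^2}$ |
| Single-copy, adaptive | $\dfrac{R^2d}{\epsilon t^2}+\dfrac{R^2d}{\epsilon^2t}$ | $\dfrac{R^2d}{\epsilon^2t^2}$ |
| Single-copy, nonadaptive | $\dfrac{R^2d}{\epsilon^2t^2}$ | $\dfrac{R^2d}{\epsilon^2t^2}$ |

Every entry is tight up to universal constants when $t\le1/8$ and $\epsilon\le2^{-10}$. The first column of rates assumes $3\le R\le d/2$, and the second assumes $R\le d/3$.

The table shows that the trace constraint makes the problem statistically easier. The reason is the additive normalization found in Ref. [1]. It lifts each retained eigenvalue by $t/R$, and errors that are small compared with this margin affect the distance only at second order. Joint and adaptive measurements can exploit this, whereas nonadaptive single-copy measurements cannot. Our adaptive lower bound also limits the variational PCA algorithm proposed in Ref. [1], as we discuss in Sec. IV.

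## II. Background: Low-rank approximation and tomography

Write $\rho=\sum_{i=1}^d\lambda_i|e_i\rangle\langle e_i|$ with $\lambda_1\ge\dots\ge\lambda_d$, breaking ties arbitrarily. Let $\Pi$ project onto $e_1,\dots,e_R$, and call $t=\sum_{i>R}\lambda_i$ the *tail weight*. The two distances are $D_T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and $D_{HS}(\rho,\sigma)=\|\rho-\sigma\|_2^2$, where $\|\cdot\|_p$ is the Schatten norm. Among states of rank at most $R$, both are minimized by $\Pi\rho\Pi+(t/R)\Pi$, with values [1]

$$D_T^*=t,\qquad D_{HS}^*=\sum_{i>R}\lambda_i^2+\frac{t^2}{R}.\tag{1}$$

We do not use the list of trace-distance minimizers in Theorem 2 of Ref. [1]. That list is incomplete, since $\Pi\rho\Pi+X$ is optimal for every $X\ge0$ of trace $t$ supported on $\Pi$, whether or not $X$ commutes with $\rho$.

O'Donnell and Wright [3] showed that $O(Rd/\gamma^2)$ copies give a matrix $\tau\ge0$ of rank at most $R$ with $\|\rho-\tau\|_1\le t+\gamma$. Normalizing $\tau$ solves the QLRAP to additive error $\gamma$. Ref. [4] gives a new proof and a Bures-distance version, and Ref. [6] studies interactive verification of such approximations. For the squared Hellinger distance, Ref. [7] obtains an excess error of order $Rd/n+R\sqrt{t/n}$ up to logarithms. This has the two-term form that we find below, but it does not imply a near-optimal trace distance.

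For states of rank at most $R$, tomography to error $\gamma$ takes $\Theta(Rd/\gamma^2)$ copies with joint measurements [3, 8]. It takes $\Theta(R^2d/\gamma^2)$ copies with single-copy measurements, and adaptivity does not help [9] (see Refs. [10, 11] for full rank).

Our protocols use two known results. Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

**Fact A** ([5], Theorem 5). *Measuring $n$ copies of a $d$-dimensional state $\rho$ separately with the uniform POVM gives a Hermitian estimate $\rho_1$ such that $\|\rho_1-\rho\|_\infty\le C\sqrt{d/n}$ with probability at least $0.95$.*

For $n=O(d)$, the zero matrix already satisfies this bound.

**Fact B** ([12]; [13], Theorem 1.1). *There is a channel, independent of $\rho$, that maps $\rho^{\otimes n}$ to $n$ copies of one uniformly random purification of $\rho$ in $\mathbb C^d\otimes\mathbb C^d$.*

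## III. Quantum low-rank approximation from copies

### A. General set-up

A protocol measures $n$ copies of $\rho$ and outputs a classical description of a state $\sigma$ of rank at most $R$. We call $\sigma$ *$\epsilon$-optimal* for $D\in\{D_T,D_{HS}\}$ if $D(\rho,\sigma)\le(1+\epsilon)D^*$.

A *joint* protocol may apply any POVM to $\rho^{\otimes n}$. An *adaptive* protocol measures one copy at a time, choosing each POVM from the earlier outcomes. A *nonadaptive* protocol chooses all of its single-copy POVMs in advance, possibly at random. The corresponding rates are

$$n_{\rm J}=\frac{Rd}{\epsilon t^2}+\frac{R^2}{\epsilon^2t},\qquad n_{\rm A}=\frac{R^2d}{\epsilon t^2}+\frac{R^2d}{\epsilon^2t},\qquad n_{\rm N}=\frac{R^2d}{\epsilon^2t^2}.\tag{2}$$

We assume $t>0$, and we set $\mu=\lambda_{R+1}$ and $m=\mu+t/R$. Since $R\mu+t\le1$ and $\sum_{i>R}\lambda_i^2\le\mu t$, we have

$$\frac tR\le m\le\frac1R,\qquad \frac{t^2}R\le D_{HS}^*\le mt.\tag{3}$$

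The following lemma splits the error of a candidate solution into its sources. We use it for both the upper and the lower bounds.

**Lemma 1.** *Let $P$ be a projector of rank $R$, and set $Q=I-P$, $B=Q\rho P$ and $\Delta=\operatorname{Tr}[(\Pi-P)\rho]$. Write a state supported on $P$ as*

$$\sigma=P\rho P+\frac{t+\Delta}{R}P+F,$$

*where $F=PFP$ is traceless. Then*

$$D_{HS}(\rho,\sigma)-D_{HS}^*=\operatorname{Tr}[(\Pi-P)\rho^2]+\|B\|_2^2+\frac{2t\Delta+\Delta^2}{R}+\|F\|_2^2,\tag{4}$$

$$\Delta\le D_T(\rho,\sigma)-t\le\Delta+\frac Rt\Big(2\|B\|_2^2+\frac12\|F\|_2^2\Big).\tag{5}$$

*Moreover, $\Delta$ and every term in Eq. (4) are nonnegative.*

*Proof.* Nonnegativity is Ky Fan's maximum principle. We have $\operatorname{Tr}[Q\rho]=t+\Delta$ and

$$\rho-\sigma=Q\rho Q+B+B^\dagger-\frac{t+\Delta}RP-F.$$

Taking the squared norm and using $\|Q\rho Q\|_2^2+\|B\|_2^2=\operatorname{Tr}[Q\rho^2]$ gives Eq. (4). The first inequality in Eq. (5) is $D_T\ge\operatorname{Tr}[Q(\rho-\sigma)]$.

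For the second, let $\nu=t/R$. From $(B-\frac\nu2P)(B-\frac\nu2P)^\dagger\ge0$ we get $B+B^\dagger\le\frac\nu2P+\frac2\nu BB^\dagger$. Hence

$$\rho-\sigma\le Q\rho Q+\frac2\nu BB^\dagger+\Big(-F-\frac\nu2P\Big).$$

Since $x-\nu/2\le x^2/2\nu$ for all real $x$, the last term is at most $F^2/2\nu$. Thus $\rho-\sigma$ lies below a positive operator of trace $t+\Delta+\nu^{-1}(2\|B\|_2^2+\frac12\|F\|_2^2)$. This trace bounds $\operatorname{Tr}[(\rho-\sigma)_+]=D_T$. ∎

### B. Upper bounds

Each of our protocols forms a Hermitian estimate $\hat\rho=\rho+E$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_d$, and applies the formula of Ref. [1] to it. That is, with $P$ the projector onto the top $R$ eigenvectors of $\hat\rho$, the output is

$$\hat\sigma=P\hat\rho P+\frac{1-\operatorname{Tr}[P\hat\rho]}RP.\tag{6}$$

If this is not a state, the protocol outputs any pure state.

We first prove a deterministic statement about $\hat\sigma$ that needs no spectral gap. Weighting the errors by $|\lambda_i-\mu|$, and later treating the eigenvalues near $\mu$ separately, are ideas from the analysis of classical PCA by Reiß and Wahl [14]. Let $Z=P-\Pi$, and keep the notation of Lemma 1.

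**Lemma 2.** *Let $\beta\le t/(2\sqrt R)$. Suppose that*

*(i) $\|E\,\Xi\|_2\le\beta$ for every rank-$R$ projector $\Xi$, and $|\hat\lambda_{R+1}-\mu|\le\beta/\sqrt R$.*

*Then $\hat\sigma$ is a state, $\Delta\le\operatorname{Tr}[ZE]$, and $\Gamma:=\|(\rho-\mu)Z\|_2^2\le8\beta^2$. Suppose in addition that*

*(ii) $\Delta\le\beta^2/m+\eta\|Z\|_1$ for some $0\le\eta\le\beta/\sqrt R$.*

*Then, for both distances,*

$$\frac{D(\rho,\hat\sigma)}{D^*}-1\le74\,\frac{R\beta^2}{t^2}+8\,\frac\eta m.\tag{7}$$

*Proof.* We have $\hat\lambda_R\ge-\beta/\sqrt R$ and $1-\operatorname{Tr}[P\hat\rho]\ge t-\sqrt R\beta$, so $\hat\sigma\ge0$. The choice of $P$ gives $\operatorname{Tr}[Z\hat\rho]\ge0$, which is $\Delta\le\operatorname{Tr}[ZE]$.

Let $w_i=\|Ze_i\|^2$, so that $\sum_iw_i\le2R$. The diagonal element $\langle e_i|Z|e_i\rangle$ equals $-w_i$ for $i\le R$ and $w_i$ for $i>R$. Since $\operatorname{Tr}Z=0$,

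$$\Delta=\sum_i|\lambda_i-\mu|\,w_i,\qquad\Gamma=\sum_i(\lambda_i-\mu)^2w_i,\qquad\operatorname{Tr}[(\Pi-P)\rho^2]=\sum_i|\lambda_i^2-\mu^2|\,w_i.\tag{8}$$

Let $\hat e_k$ be the eigenvectors of $\hat\rho$. Then $\Gamma$ is the sum of $(\lambda_i-\mu)^2|\langle\hat e_k|e_i\rangle|^2$ over the pairs with $i\le R<k$ or $k\le R<i$. For each such pair, (i) gives $|\lambda_i-\mu|\le|\lambda_i-\hat\lambda_k|+\beta/\sqrt R$. Also $(\hat\lambda_k-\lambda_i)\langle\hat e_k|e_i\rangle=\langle\hat e_k|E|e_i\rangle$. Therefore

$$\Gamma\le2\|E\Pi\|_2^2+2\|PE\|_2^2+\frac{2\beta^2}R\sum_iw_i\le8\beta^2.$$

Next we apply Lemma 1 to $\hat\sigma$. Here $B=-QEP$, and $F$ is the traceless part of $PEP$ on the range of $P$, so $\|B\|_2,\|F\|_2\le\beta$. By Eq. (8), $\operatorname{Tr}[(\Pi-P)\rho^2]\le\Gamma+2\mu\Delta$ and $\Delta^2\le2R\Gamma$. Hence

$$D_{HS}-D^*_{HS}\le26\beta^2+2m\Delta,\qquad D_T-t\le\Delta+\frac{5R\beta^2}{2t}.$$

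By Eq. (3), both distances then satisfy

$$\frac D{D^*}-1\le26\,\frac{R\beta^2}{t^2}+\frac{2m\Delta}{D^*_{HS}}.\tag{9}$$

It remains to bound $\|Z\|_1$. Write $\Pi^\perp=I-\Pi$, so that $Z=\Pi^\perp P-\Pi Q$. The nonzero singular values of both terms are the nonzero sines of the principal angles between $P$ and $\Pi$. Thus $\|Z\|_1\le2\|\Pi^\perp P\|_1\le2R$. Furthermore,

$$\mu^2\,\Pi^\perp P=\rho^2\Pi^\perp P+(\mu+\rho)\Pi^\perp(\mu-\rho)Z,$$

and the last term has rank at most $R$. This gives $\mu^2\|\Pi^\perp P\|_1\le\sum_{i>R}\lambda_i^2+2\mu\sqrt{R\Gamma}$. Using $m^2\le2\mu^2+2t^2/R^2$, we obtain

$$m^2\|Z\|_1\le4D_{HS}^*+23\,m\sqrt R\,\beta.$$

Now (ii) gives $m\Delta\le24\beta^2+4(\eta/m)D_{HS}^*$. Substituting this into Eq. (9) proves Eq. (7). ∎

The second term in Eq. (7) is the only one of first order in the error. The joint and adaptive protocols make it small by being especially accurate on the eigenvectors with eigenvalues near $\mu$.

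**Theorem 1.** *Let $1\le R<d$, $0<\epsilon\le1$ and $0<t<1$. There are a joint protocol using $O(n_{\rm J})$ copies, a two-round adaptive protocol using $O(n_{\rm A})$ copies, and a nonadaptive protocol using $O(n_{\rm N})$ copies with the following property. For every $\rho$ of tail weight at least $t$, with probability at least $2/3$, the output is $\epsilon$-optimal for both $D_T$ and $D_{HS}$.*

*Proof.* The protocols use $t$ only to choose $n$, and the rates decrease with $t$. We may therefore take $t$ to be the tail weight of $\rho$. In each case $n$ is a large constant times the stated rate, which ensures the condition $\beta\le t/(2\sqrt R)$.

**Nonadaptive measurements.** Let $\hat\rho$ be the estimate in Fact A, and let $\eta=C\sqrt{d/n}$ be its error bound. Condition (i) holds with $\beta=\sqrt R\eta$ by Weyl's inequality. Condition (ii) holds because $\Delta\le\operatorname{Tr}[ZE]\le\eta\|Z\|_1$. The right side of Eq. (7) is at most $CR\sqrt{d/n}\,/t\le\epsilon$.

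**Adaptive measurements.** We measure the small eigenvalues a second time with the large ones projected out, as is done in adaptive fidelity tomography [10, 15].

The first round applies Fact A to $n$ copies. It gives $\rho_1=\rho+E_1$ with $\|E_1\|_\infty\le\kappa:=C\sqrt{d/n}\le t/(10R)$. Let $\mu_1$ be the $(R+1)$th eigenvalue of $\rho_1$, let $t_1$ be one minus the sum of its top $R$ eigenvalues, and set $m_1=\mu_1+t_1/R$. Then $|m_1-m|\le2\kappa\le m/5$, and $\mu_1+m_1>0$.

Let $H$ project onto the eigenvectors of $\rho_1$ with eigenvalue above $\mu_1+m_1$, and let $L=I-H$. The rank of $H$ is at most $R$. Hence $p=\operatorname{Tr}[L\rho]$ satisfies

$$t\le p\le t_1+R(\mu_1+m_1)+R\kappa\le3Rm.$$

In the second round, we measure $n$ more copies with the POVM that consists of $H$ and the uniform POVM on the range of $L$. A binomial number $n'$ of the outcomes, with mean $np\ge1$, are uniform-POVM outcomes for the state $L\rho L/p$. Apply Fact A to these, and multiply the estimate by $n'/n$ to get $\rho_2$. By Fact A and Chebyshev's inequality, with probability at least $0.9$,

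$$\eta:=\|\rho_2-L\rho L\|_\infty\le C\frac{\sqrt{dn'}}n+\Big|\frac{n'}n-p\Big|\le C\sqrt{\frac{dRm}n}.$$

Set $\hat\rho=\rho_1-L\rho_1L+\rho_2$, so that $E=HE_1+LE_1H+(\rho_2-L\rho L)$. Since $Rm\le1$, we have $\|E\|_\infty\le C\kappa$, and (i) holds with $\beta=C\sqrt R\kappa$. The definition of $H$ and the bound on $\Gamma$ give

$$m_1\|HZ\|_2\le\|(\rho_1-\mu_1)Z\|_2\le\sqrt\Gamma+2\kappa\sqrt{2R}\le C\sqrt R\kappa.$$

Therefore

$$\Delta\le\operatorname{Tr}[ZE]\le2\kappa\sqrt R\,\|HZ\|_2+\eta\|Z\|_1\le CR\kappa^2/m+\eta\|Z\|_1.$$

This is (ii), after enlarging the constant in $\beta$. As $m\ge t/R$, the right side of Eq. (7) is at most

$$C\Big(\frac{R^2d}{nt^2}+R\sqrt{\frac d{nt}}\Big)\le\epsilon.$$

**Joint measurements.** Following Ref. [13], we purify and then apply Hayashi's pure-state measurement [16]. We use a Gaussian form of that measurement (compare Ref. [9]).

Identify $\mathbb C^d\otimes\mathbb C^d$ with the $d\times d$ matrices. Fact B provides $n$ copies of $X=\sqrt\rho\,U$ for some unitary $U$, on which we condition. The operators $(|z\rangle\langle z|)^{\otimes n}/n!$, integrated over a standard complex Gaussian matrix $z$, resolve the projector onto the symmetric subspace. We measure this POVM and set $\hat\rho=zz^\dagger/n$.

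The outcome has density $|\langle X|z\rangle|^{2n}/n!$ relative to the Gaussian measure. So $z=aX+Y_\perp$, where $|a|^2$ has the $\mathrm{Gamma}(n+1)$ distribution and $Y_\perp$ is an independent standard Gaussian vector orthogonal to $X$. With one more independent standard complex Gaussian $\xi$, the matrix $Y_\perp+\xi X$ is standard Gaussian. Multiplying $z$ on the right by the unitary $(aU/|a|)^\dagger$ does not change $\hat\rho$, and it shows that

$$\hat\rho=(\sqrt\rho+G)(\sqrt\rho+G)^\dagger,\qquad G=\frac{Y+\zeta\sqrt\rho}{\sqrt n}.$$

Here $Y$ is a standard Gaussian matrix and $\zeta=|a|-\sqrt n-\xi\bar a/|a|$. We have $\mathbb E|\zeta|^2\le1+\mathbb E(|a|^2-n)^2/n\le4$.

Let $S$ be the spectral projector of $\rho$ for the interval $[\mu/2,2\mu]$, and let $S^\perp=I-S$. The rank $k$ of $S$ satisfies $1\le k\le R+2t/\mu$, so $\mu k\le2Rm$. A $k\times k$ standard Gaussian matrix has expected operator norm $O(\sqrt k)$. Hence, with probability at least $0.9$,

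$$\|G\|_\infty\le\kappa:=C\sqrt{d/n}\le1/\sqrt R,\qquad\|SGS\|_\infty\le C\sqrt{k/n}.$$

Now $E=\sqrt\rho\,G^\dagger+G\sqrt\rho+GG^\dagger$, so $\|E\,\Xi\|_2\le2\kappa+\sqrt R\kappa^2\le3\kappa$. Weyl's inequality for singular values gives $|\hat\lambda_{R+1}-\mu|\le2\kappa\sqrt\mu+\kappa^2\le3\kappa/\sqrt R$. Thus (i) holds with $\beta=3\kappa$.

Outside $[\mu/2,2\mu]$ we have $\max(\lambda_i,\mu)\le2|\lambda_i-\mu|$. By Eq. (8), both $\|ZS^\perp\sqrt\rho\|_2^2$ and $\mu\|S^\perp Z\|_2^2$ are at most $2\Delta$. Split

$$\sqrt\rho\,G^\dagger=S^\perp\sqrt\rho\,G^\dagger+S\sqrt\rho\,G^\dagger S^\perp+S\sqrt\rho\,G^\dagger S.$$

Since $Z$ has rank at most $2R$, the traces of $Z$ against these three terms are bounded in modulus by $2\kappa\sqrt{R\Delta}$, by $2\sqrt2\,\kappa\sqrt{R\Delta}$, and by $\sqrt{2\mu}\,\|SGS\|_\infty\|Z\|_1$. Also $\operatorname{Tr}[ZGG^\dagger]\le R\kappa^2$. Therefore

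$$\Delta\le10\kappa\sqrt{R\Delta}+R\kappa^2+2\sqrt{2\mu}\,\|SGS\|_\infty\|Z\|_1.$$

Using $10\kappa\sqrt{R\Delta}\le\Delta/2+50R\kappa^2$, we get

$$\Delta\le102R\kappa^2+\eta\|Z\|_1,\qquad\eta:=4\sqrt{2\mu}\,\|SGS\|_\infty.$$

Here $R\le1/m$ and $\eta\le6\kappa/\sqrt R$, so (i) and (ii) hold with $\beta=11\kappa$. Finally, $\eta\le C\sqrt{Rm/n}$, and the right side of Eq. (7) is at most

$$C\Big(\frac{Rd}{nt^2}+\frac R{\sqrt{nt}}\Big)\le\epsilon.\qquad∎$$

### C. Lower bounds

All of our hard instances have the same form. Split $\mathbb C^d=\mathcal H_0\oplus\mathcal H_1$ with $\dim\mathcal H_1=b$, and let $V$ project onto $\mathcal H_1$. Let $\Omega$ be a Haar-random projector in $\mathcal H_1$ of rank $r$, with $1\le r\le b/2$, and write $\Omega'=V-\Omega$. For a fixed $\rho_0\ge0$ on $\mathcal H_0$, consider the states

$$\rho_\Omega=\rho_0+x\Omega+y\Omega',\qquad y\ge0,\quad g:=x-y>0.\tag{10}$$

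The full record $\omega$ of a protocol, including its random choices, has a density $p_\Omega(\omega)=\operatorname{Tr}[M_\omega\rho_\Omega^{\otimes n}]$ with respect to a fixed measure. This density is a polynomial in $\Omega$. Let $\{K_a\}$ be an orthonormal basis of the Hermitian operators on $\mathcal H_1$, and let $\partial_a$ be the derivative along $\Omega\mapsto e^{isK_a}\Omega e^{-isK_a}$. The total Fisher information is

$$J=\mathbb E_{\Omega,\omega}\sum_a\big(\partial_a\ln p_\Omega(\omega)\big)^2.$$

Points where $p_\Omega(\omega)=0$ cause no difficulty, since the derivatives of a nonnegative smooth function vanish there.

The proof has three steps. We show that estimating $\Omega$ requires a large $J$, that each copy adds little to $J$, and that a near-optimal state reveals $\Omega$. The first step is a variant of the van Trees inequality [17]. A group-invariant form of that inequality appears in Ref. [18], and Refs. [9, 11] combine it with Fisher information bounds for tomography. We use a log-determinant as the test function, because this needs control of only half of the principal angles, and only with constant probability.

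**Lemma 3.** *Let $\hat\Omega=\hat\Omega(\omega)$ be a rank-$r$ projector in $\mathcal H_1$, and let $s_1,\dots,s_r$ be the sines of its principal angles with $\Omega$. Let $0<\delta^2\le1/128$. If, with probability at least $1/2$, at least half of the $s_i$ are at most $\delta$, then*

$$J\ge\frac{b^2r}{2048\,\delta^2}.$$

*Proof.* Fix $\omega$. On the range of $\hat\Omega$, the operator $\delta^2+\hat\Omega\Omega'\hat\Omega$ has eigenvalues $\delta^2+s_i^2$. Let $f(\Omega)$ be the logarithm of its determinant, and let $W$ be its inverse, extended by zero. Then

$$\partial_af=\operatorname{Tr}[W\partial_a\Omega'],\qquad\partial_a^2f=\operatorname{Tr}[W\partial_a^2\Omega']-\operatorname{Tr}[(W\partial_a\Omega')^2],$$

where $\partial_a\Omega'=i[K_a,\Omega']=i(\Omega K_a\Omega'-\Omega'K_a\Omega)$. The first derivatives satisfy

$$\sum_a(\partial_af)^2=2\|\Omega'W\Omega\|_2^2\le2\sum_i\frac{s_i^2}{(\delta^2+s_i^2)^2}\le\frac r{2\delta^2}.\tag{11}$$

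For the second derivatives, we use $\sum_aK_aXK_a=\operatorname{Tr}[X]\,V$ for $X$ on $\mathcal H_1$. This gives

$$\sum_a\partial_a^2\Omega'=2(b-r)V-2b\Omega',\qquad\sum_a\operatorname{Tr}[(W\partial_a\Omega')^2]=2\operatorname{Tr}[W\Omega']\operatorname{Tr}[W\Omega].$$

Put $q=\operatorname{Tr}[W\Omega']=\sum_is_i^2/(\delta^2+s_i^2)\le r$. Then

$$\sum_a\partial_a^2f\ge2(b-r-q)\operatorname{Tr}W-2br.$$

The first term is always nonnegative, as $b\ge2r$. If half of the $s_i$ are at most $\delta$, then $q\le3r/4$ and $\operatorname{Tr}W\ge r/4\delta^2$, so the first term is at least $br/16\delta^2$. Hence

$$\mathbb E\sum_a\partial_a^2f\ge\frac{br}{32\delta^2}-2br\ge\frac{br}{64\delta^2}.\tag{12}$$

By invariance of the Haar measure, $\partial_a(p_\Omega\,\partial_af)$ integrates to zero over $\Omega$. So $\mathbb E[\partial_a^2f]=-\mathbb E[\partial_af\,\partial_a\ln p_\Omega]$. The Cauchy-Schwarz inequality and Eq. (11) then bound the left side of Eq. (12) by $\sqrt{Jr/2\delta^2}$, which proves the claim. ∎

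Next we bound $J$ in each model. Parts (a) and (b) use standard arguments [19, 20, 9]. Part (c) averages over a random basis, as in nonadaptive tomography bounds [21].

**Lemma 4.** *For a protocol on $n$ copies of the states in Eq. (10), the following hold.*

*(a) If the protocol is joint, then $J\le4ng^2rb/(x+y)$.*

*(b) If it is adaptive, then $J\le2ng^2\min\{b/x,\ r/y\}$, where $r/0=\infty$.*

*(c) If it is nonadaptive, $\dim\mathcal H_0=2$, and $\rho_0=\alpha(I-V)$ with $\alpha>0$, then $J\le2ng^2rb/\alpha$ for some choice of $\mathcal H_0$.*

*Proof.* (a) The derivative $\partial_a\rho_\Omega=ig[K_a,\Omega]$ only connects the ranges of $\Omega$ and $\Omega'$. Its symmetric logarithmic derivative is therefore $2\partial_a\rho_\Omega/(x+y)$, and the quantum Fisher information per copy is $2\|\partial_a\rho_\Omega\|_2^2/(x+y)$. The Fisher information of any measurement on $n$ copies is at most $n$ times this [19]. Now use $\sum_a\|[K_a,\Omega]\|_2^2=2r(b-r)$.

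(b) The score $\partial_a\ln p_\Omega$ is a sum over copies of conditional scores, and each of these has conditional mean zero. So $J$ is the sum of the expected Fisher informations of the individual POVMs. A POVM element $M\ge0$ contributes

$$\frac{\sum_a\big(\operatorname{Tr}[M\partial_a\rho_\Omega]\big)^2}{\operatorname{Tr}[M\rho_\Omega]}=\frac{2g^2\|\Omega M\Omega'\|_2^2}{\operatorname{Tr}[M\rho_\Omega]}\le\frac{2g^2\operatorname{Tr}[M\Omega]\operatorname{Tr}[M\Omega']}{\operatorname{Tr}[M\rho_\Omega]}.\tag{13}$$

The denominator is at least $x\operatorname{Tr}[M\Omega]$ and at least $y\operatorname{Tr}[M\Omega']$. Summing over the POVM gives the claim.

(c) Refining a POVM cannot decrease its Fisher information, so we may take $M=|v\rangle\langle v|$. Let $H=I-V$. The quantity in Eq. (13) is at most

$$\frac{2g^2}\alpha\cdot\frac{\|\Omega v\|^2\|\Omega'v\|^2}{\|Hv\|^2}.$$

Choose $\mathcal H_0$ at random from the Haar measure. The POVMs do not depend on $H$ or $\Omega$, so averaging over these is the same as averaging over the direction of $v$. For a standard Gaussian $v$, the three squared norms are independent Gamma variables with parameters $r$, $b-r$ and $2$, and the ratio has mean $r(b-r)$. By homogeneity, its mean for a vector of fixed length is $r(b-r)\|v\|^2/d$. The values $\|v\|^2$ sum to $d$ over a POVM, so the claimed bound holds on average over $\mathcal H_0$. ∎

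We can now show that Theorem 1 cannot be improved.

**Theorem 2.** *Let $3\le R\le d/2$, $0<t\le1/8$ and $0<\epsilon\le2^{-10}$, and fix $D\in\{D_T,D_{HS}\}$. Suppose that, for every $\rho$ of tail weight exactly $t$, a protocol outputs an $\epsilon$-optimal state for $D$ with probability at least $2/3$. Then it uses at least $c\,n_{\rm J}$ copies if it is joint, at least $c\,n_{\rm A}$ copies if it is adaptive, and at least $c\,n_{\rm N}$ copies if it is nonadaptive.*

*Proof.* We use two families. Both have $d-R$ tail eigenvalues equal to $y=t/(d-R)\le t/R$, so that $D_{HS}^*\le2t^2/R$. Let $P$ be a rank-$R$ projector that contains the support of the output $\sigma$.

**A large gap.** Take $b=d$, $r=R$ and $x=(1-t)/R$, and let $\hat\Omega=P$. We claim that if $\sigma$ is $\epsilon$-optimal, then the mean $\bar s$ of the sines $s_i$ is at most $4t\sqrt\epsilon$.

For $D_{HS}$, Eq. (4) gives

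$$\frac{2\epsilon t^2}R\ge\operatorname{Tr}[(\Omega-P)\rho_\Omega^2]=(x^2-y^2)\sum_is_i^2\ge\frac{1-2t}R\,\bar s^{\,2},$$

and the claim follows.

For $D_T$, write $s_i=\sin\theta_i$. Since $d\ge2R$, there are orthonormal vectors $u_1,\dots,u_R,v_1,\dots,v_R$ such that the $u_i$ span the range of $P$ and the vectors $\cos\theta_i\,u_i+\sin\theta_i\,v_i$ span the range of $\Omega$. Let $\phi=\arcsin\sqrt\epsilon\le\pi/8$, and let $T$ project onto the span of the vectors $\cos\phi\,u_i-\sin\phi\,v_i$. Then $\operatorname{Tr}[T\sigma]=1-\epsilon$ for every state $\sigma$ supported on $P$, while

$$\operatorname{Tr}[T\rho_\Omega]=1-t-g\sum_i\sin^2(\theta_i+\phi).$$

For $0\le\theta\le\pi/2$, we have

$$\sin^2(\theta+\phi)=\epsilon+\sin\theta\sin(\theta+2\phi)\ge\epsilon+\sqrt\epsilon\sin\theta.$$

Since $gR\ge1-2t\ge3/4$, it follows that

$$\epsilon t\ge D_T-t\ge\operatorname{Tr}[T(\sigma-\rho_\Omega)]-t\ge-2\epsilon t+\tfrac34\sqrt\epsilon\,\bar s.$$

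This proves the claim.

At least half of the $s_i$ are therefore at most $\delta=8t\sqrt\epsilon$, and Lemma 3 gives $J\ge cRd^2/\epsilon t^2$. Since $g\le x\le1/R$, Lemma 4 gives $J\le4nd$ for joint protocols and $J\le2nd/R$ for adaptive ones. This yields the first terms of $n_{\rm J}$ and $n_{\rm A}$.

**A small gap.** Now take $b=d-2$, $r=R-2$, $g=2^{10}\epsilon t/r$ and $\rho_0=\alpha H$, where $H=I-V$ and $\alpha$ is fixed by normalization. Then $rx\le2t\le1/4$, so $\alpha\ge5/16>x$. The principal subspace is $\Pi=H+\Omega$, and the tail weight is $t$.

For either distance, Lemma 1 shows that an $\epsilon$-optimal state has $\Delta\le\epsilon t$. Since $\rho_\Omega\ge yI+g\Pi$, we also have

$$\Delta\ge g\operatorname{Tr}[Q\Pi]=\frac g2\|P-\Pi\|_2^2.$$

Let $\hat\Omega$ be a rank-$r$ projector in $\mathcal H_1$ that is closest to $P-H$ in the norm $\|\cdot\|_2$. Then $\|\hat\Omega-\Omega\|_2\le2\|P-\Pi\|_2$, and hence

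$$\sum_is_i^2=\frac12\|\hat\Omega-\Omega\|_2^2\le\frac{4\epsilon t}g=\frac r{256}.$$

Lemma 3 applies with $\delta^2=1/128$. It gives $J\ge b^2r/16$ for every choice of $\mathcal H_0$. We compare this with the three parts of Lemma 4, using $x\ge y\ge t/b$ and $\alpha\ge1/4$. For joint, adaptive and nonadaptive protocols, respectively, we obtain

$$n\ge\frac t{32g^2},\qquad n\ge\frac{bt}{32g^2},\qquad n\ge\frac b{128g^2}.$$

Since $r\ge R/3$ and $b\ge d/2$, these are constant multiples of $R^2/\epsilon^2t$, $R^2d/\epsilon^2t$ and $R^2d/\epsilon^2t^2$. They supply the remaining terms in Eq. (2). ∎

The spectrum is fixed within each family, so knowing it would not help the protocol. The first family also works for $R=1,2$. We do not determine the optimal second terms, or the optimal nonadaptive rate, for those two ranks.

### D. Comparison of normalized and unnormalized approximation

A three-level example shows the effect of the trace constraint. Let $R=1$ and $\rho=\operatorname{diag}(1-t,0,t)$ with $t<1/2$. Suppose that we estimate the principal component as $\psi=(\cos\theta,\sin\theta,0)$, with $0\le\theta\le\pi/2$. Then

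$$\big\|\rho-(1-t)|\psi\rangle\langle\psi|\big\|_1=t+2(1-t)\sin\theta,$$

$$\big\|\rho-|\psi\rangle\langle\psi|\big\|_1=t+\sqrt{t^2+4(1-t)\sin^2\theta}.$$

The first expression is linear in $\theta$ near zero, and the second is quadratic. A factor $1+\epsilon$ thus allows an angle of order $\epsilon t$ without normalization, but of order $\sqrt\epsilon\,t$ with it. The next theorem shows that no other choice of unnormalized estimator removes this difference.

**Theorem 3.** *Let $1\le R\le d/3$, $0<t\le1/8$ and $0<\epsilon\le2^{-10}$. Consider the task of finding, with probability at least $2/3$ for every $\rho$ of tail weight exactly $t$, a matrix $\tau\ge0$ of rank at most $R$ with $\|\rho-\tau\|_1\le(1+\epsilon)t$. This takes $\Theta(Rd/\epsilon^2t^2)$ copies with joint measurements, and $\Theta(R^2d/\epsilon^2t^2)$ copies with single-copy measurements, adaptive or not.*

*Proof.* The upper bounds are known [3, 5]. They also follow from condition (i) of Lemma 2, with $\tau=(P\hat\rho P)_+$. Indeed,

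$$\|\rho-\tau\|_1\le t+\Delta+2\|B\|_1+\|P\rho P-\tau\|_1\le t+6\sqrt R\beta,$$

and our joint and nonadaptive estimates have $\beta=C\sqrt{d/n}$ and $\beta=C\sqrt{Rd/n}$.

For the lower bounds, use Eq. (10) with $b=d-R$, $r=R$, $x=(1-t)/R$, $y=0$ and $\rho_0=(t/R)H$, where $H=I-V$. Write $\rho=\rho_\Omega$, and let $\tau$ be a successful output, supported on a rank-$R$ projector $P$. Pinching with respect to $P$ and $Q$ does not increase the trace norm, so

$$\Delta+\|P\rho P-\tau\|_1\le\epsilon t.$$

Since $\operatorname{Tr}[PH]\le\operatorname{Tr}[Q\Omega]$ and $t/R\le x/2$, we have

$$\Delta=x\operatorname{Tr}[Q\Omega]-\frac tR\operatorname{Tr}[PH]\ge\frac x2\operatorname{Tr}[PH].$$

Using $P\rho P\le xP$, we get $\operatorname{Tr}[H\tau]\le x\operatorname{Tr}[PH]+\|P\rho P-\tau\|_1\le2\epsilon t$. Pinching with respect to $H$ and $V$ now gives

$$\|x\Omega-V\tau V\|_1\le(1+\epsilon)t-(t-2\epsilon t)=3\epsilon t.$$

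Let $\hat\Omega$ be a rank-$R$ projector in $\mathcal H_1$ that contains the support of $V\tau V$. Then

$$x\sum_is_i=\|(V-\hat\Omega)(x\Omega-V\tau V)\|_1\le3\epsilon t,$$

so $\bar s\le4\epsilon t$. Lemma 3 with $\delta=8\epsilon t$ gives $J\ge cRd^2/\epsilon^2t^2$. Lemma 4 gives $J\le4nd$ for joint protocols and $J\le2nd/R$ for adaptive ones, which completes the proof. ∎

In the common range of the three theorems, the trace constraint therefore saves a factor of order $\min\{1/\epsilon,\,d/Rt\}$ with joint measurements. With adaptive single-copy measurements it saves a factor of order $\min\{1/\epsilon,\,1/t\}$.

## IV. Application: Principal Component Analysis

Ref. [1] proposes to perform PCA by training a rank-$R$ state $\sigma_\theta$ to minimize $D_{HS}(\rho,\sigma_\theta)$. The term $\operatorname{Tr}[\rho^2]$ does not depend on $\theta$, so training needs $\rho$ only in SWAP tests against trial states. Each such test is a POVM on one copy of $\rho$, chosen from earlier outcomes, and the final parameters describe the output classically. The algorithm is thus an adaptive protocol.

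In the range of Theorem 2, any version of it that is $\epsilon$-optimal for all states of tail weight $t$ must use $\Omega(R^2d/\epsilon t^2+R^2d/\epsilon^2t)$ copies. This holds for every ansatz and every optimizer, and two rounds of measurement already attain it. To do better, one must restrict the target states or use stronger access to $\rho$, such as joint measurements.

Our results also show that a small tail can be helpful. Fix a small additive tolerance $\gamma$ in trace distance, and let $3\le R\le d/2$. If $\rho$ has rank $R$, then coming within $\gamma$ of the optimum is ordinary tomography. It costs $\Theta(Rd/\gamma^2)$ copies with joint measurements and $\Theta(R^2d/\gamma^2)$ with adaptive ones. If instead $\rho$ has tail weight $\sqrt\gamma$, then $\epsilon=\sqrt\gamma$, and the costs fall to $\Theta(Rd/\gamma^{3/2})$ and $\Theta(R^2d/\gamma^{3/2})$.

## V. Conclusions

We determined the number of copies needed to solve the QLRAP to relative error $\epsilon$, for $3\le R\le d/2$ and small $\epsilon$ and $t$, in three measurement models. The trace and Hilbert-Schmidt distances have the same complexity in each model. The optimal rates are attained by applying the additive normalization of Ref. [1] to a suitable estimate of $\rho$. Compared with the unnormalized trace-norm problem, the trace constraint lowers the cost of joint measurements and makes adaptivity useful.

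The sharp rates for $R\le2$ and for $R>d/2$ remain open. It would also be interesting to treat measurements on a bounded number of copies at a time, and the other norms considered in Ref. [2].
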